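# A law of the single logarithm for the binary search scheme in group testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Specimens arrive one after another, each contaminated with a fixed probability $p\in(0,1)$, independently of the others. Let $T(N)$ be the number of tests that Papanicolaou's binary search scheme uses on the first $N$ specimens, taken in order of arrival. It is known that $T(N)$ is asymptotically normal. We ask how the whole sequence $T(1),T(2),\dots$ behaves for one stream of specimens.

We show that, almost surely, one more specimen makes the search shorter for a set of $N$ of density $1/2$. The law of the iterated logarithm fails: the extreme deviations of $T(N)$ from its mean have order $\sqrt{N\ln N}$. We determine the envelope of the sequence up to $o(\sqrt N)$, and the iterated logarithm reappears in its second term. The leading-order law is also proved for top-down mergesort on independent uniform keys.

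## 1 Introduction

Suppose that specimens reach a laboratory one after another. Let $\xi_k=1$ if the $k$-th specimen is contaminated and $\xi_k=0$ otherwise. The $\xi_k$ are independent, with $\mathbb P\{\xi_k=1\}=p$, where $p\in(0,1)$ is fixed and $q:=1-p$. A test tells us, without error, whether a pool contains a contaminated specimen.

Testing in pools goes back to Dorfman [5] and Sobel and Groll [17]. Papanicolaou [14] analyzed the following scheme. The pool of all $N$ specimens is tested first. A pool of $m\ge2$ specimens known to be contaminated is divided into its first $\lfloor m/2\rfloor$ and its last $\lceil m/2\rceil$ members, and the first part is tested. If it is clean, the second part is known to be contaminated. Otherwise the second part is tested too. Contaminated parts are then treated in the same way. The total number of tests is a function

$$T(N)=T_N(\xi_1,\dots,\xi_N).\tag{1.1}$$

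Let $\mu(N)$ and $\sigma^2(N)$ be its expectation and variance. It is shown in [14] that $\sigma^2(N)$ has order $N$, that $T(N)$ is asymptotically normal, and that for every $\epsilon>0$

$$T(N)-\mu(N)=o\big(N^{1/2+\epsilon}\big)\quad\text{a.s.}\tag{1.2}$$

The sequel [15] treats the case $p\to0$.

Our question is what the sequence $T(1),T(2),\dots$ looks like for a single stream $\xi_1,\xi_2,\dots$. As far as we know, it has not been studied beyond (1.2). One might expect an increasing sequence that obeys the law of the iterated logarithm. Indeed, the inequality $T(N)\le T(N+1)$ is asserted in passing in [15, formula (3)]. However,

$$T_5(0,0,0,1,0)=5,\qquad T_6(0,0,0,1,0,0)=4.\tag{1.3}$$

The new specimen joins the end of the line, while the tree of pools usually grows somewhere in its interior. All specimens to the right of that place are regrouped.

To measure this effect, let $\bar T(N)$ be the average of $T_N$ over the $N$ cyclic rotations of $(\xi_1,\dots,\xi_N)$, and set

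$$\nu^2(N):=\mathbb V[\bar T(N)],\qquad \tau^2(N):=\mathbb V[T(N)-\bar T(N)].\tag{1.4}$$

Both quantities have order $N$, and their sum is $\sigma^2(N)$. We prove that, almost surely and for either sign,

$$\limsup_N\frac{\pm[T(N)-\mu(N)]}{\tau(N)\sqrt{2\ln N}}=1,\tag{1.5}$$

and, more precisely,

$$\limsup_N\frac{\pm[T(N)-\mu(N)]-\tau(N)\sqrt{2\ln N}}{\nu(N)\sqrt{2\ln\ln N}}=1.\tag{1.6}$$

We also prove that the drop seen in (1.3) occurs, almost surely, for a set of $N$ of density $1/2$.

Single-logarithm laws are classical for delayed sums (Lai [11]) and for arrays with independent rows (Hu and Weber [8]). There they come from the use of fresh data, whereas $T(N)$ and $T(N+1)$ share all their data but one variable. A Gaussian correction to the main term of a maximum, as in (1.6), appears for strongly dependent Gaussian sequences in Mittal and Ylvisaker [12].

Our main step is to show that the trees for two different values of $N$ are usually out of phase. It uses the mechanism of Chacon's weakly mixing transformation [3], in which inserted symbols destroy periodicity. The estimate of exponential sums through return words follows Bufetov and Solomyak [2] (see also Moll [13]). Those works concern a single system, while here two different trees must be compared.

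In Section 2 we split $T(N)-\mu(N)$ into a slowly varying part $S(N)$ and a rapidly varying part $R(N)$. Section 3 bounds the covariances of $R(N)$ (Theorem 1). In Section 4 we obtain the envelope (Theorem 2), formulas (1.5) and (1.6) (Corollary 1), and the density of the drops (Theorem 3). Section 5 gives the single-logarithm law for mergesort (Theorem 4), whose mean, variance and normal limit are due to Flajolet and Golin [6], with refinements by Hwang [9]. The Appendix contains an auxiliary lemma and the quoted probabilistic results.

Throughout, $c$ and $C$ are positive constants that may depend on $p$ and change from line to line. Intervals consist of integers. We write $\|\cdot\|$ for the $L_2$-norm, $\Phi$ for the standard normal distribution function, and $L(x):=\ln(2+x)$.

## 2 The decomposition of $T(N)$

### 2.1 The tree of the pools

Let $\mathcal T_N$ be the tree of intervals obtained from $[1,N]$ by halving as above, down to singletons. It has the following properties.

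**(T1)** A node of depth $j$ has size $\lfloor N/2^j\rfloor$ or $\lceil N/2^j\rceil$. If $2^j\le N$, there are $2^j$ such nodes and they partition $[1,N]$.

**(T2)** The tree $\mathcal T_{N+1}$ arises from $\mathcal T_N$ by inserting a position just after a certain leaf $z_N$, which becomes a node of size 2. For $2^j\le N$, this leaf lies in the last node of depth $j$ if and only if $2^j$ divides $N$.

**(T3)** An interval $I\subset[1,N]$ is a disjoint union of $O(L(|I|))$ nodes. A union of $r$ consecutive nodes of depth $j$, where $2^j\le N$, is a disjoint union of $O(L(r))$ nodes of depth at most $j$.

The first two follow by induction, since passing from $N$ to $N+1$ enlarges the right child if $N$ is even and the left child if $N$ is odd. For (T3), take the maximal nodes contained in the interval. There are at most two of each depth.

For $s\ge2$, let $a_{N,s}(i)=1$ if $[i,i+s-1]$ is a node, and $a_{N,s}(i)=0$ otherwise. Let $n_s(N)$ be the number of nodes of size $s$, and $\rho_s(N):=n_s(N)/N$. Nodes of equal size are disjoint, so (T1) gives

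$$\rho_s(N)\le 1/s,\qquad \#\{s\in[2^r,2^{r+1}):\rho_s(N)\ne0\}\le C.\tag{2.1}$$

In (T2) only the nodes on one path change size. Hence $|n_s(N+1)-n_s(N)|\le1$, and

$$|\rho_s(N)-\rho_s(M)|\le \frac{2(N-M)}N\quad (M\le N),\qquad \rho_s(2N)=\rho_s(N)\quad(s\le N).\tag{2.2}$$

After the first test, an internal node $I$ causes one test if it is contaminated, and another if its left child $I'$ is contaminated. Let $\mathcal J_N$ be the family of all these $I$ and $I'$, counted with multiplicity. Then

$$T(N)=2N-1-\sum_{J\in\mathcal J_N}Z_J,\qquad Z_J:=\prod_{i\in J}(1-\xi_i).\tag{2.3}$$

**Remark 1.** If the new specimen is placed at the inserted position of (T2), then (2.3) shows that the number of tests cannot decrease. So $T(N)$ is stochastically increasing, as stated in [14] and [15], despite (1.3).

Now set

$$X_{s,i}:=q^s+q^{\lfloor s/2\rfloor}-Z_{[i,i+s-1]}-Z_{[i,i+\lfloor s/2\rfloor-1]}.\tag{2.4}$$

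This is a function of $s$ consecutive terms of an i.i.d. sequence, the function not depending on $i$. For some $\lambda<1$ it satisfies

$$\mathbb E[X_{s,i}]=0,\qquad |X_{s,i}|\le C,\qquad \|X_{s,i}\|\le C\lambda^s.\tag{2.5}$$

Let $b_{N,s}:=a_{N,s}-\rho_s(N)$ on $[1,N]$, and $b_{N,s}:=0$ elsewhere. By (2.3),

$$T(N)-\mu(N)=\sum_{s,i}a_{N,s}(i)X_{s,i}=S(N)+R(N),\tag{2.6}$$

where, with $U_s(N):=\sum_{i=1}^NX_{s,i}$,

$$S(N):=\sum_s\rho_s(N)U_s(N),\qquad R(N):=\sum_{s,i}b_{N,s}(i)X_{s,i}.\tag{2.7}$$

Averaging (2.6) over rotations gives $S(N)$ with the indices of the $\xi$'s read modulo $N$. This alters fewer than $s$ terms of $U_s(N)$. Since $\sum_s s\rho_s(N)\le\lceil\log_2N\rceil$, we obtain the deterministic estimates

$$\bar T(N)-\mu(N)=S(N)+O(\ln N),\qquad T(N)-\bar T(N)=R(N)+O(\ln N).\tag{2.8}$$

### 2.2 The variances $\nu^2(N)$ and $\tau^2(N)$

Averaging over rotations is an orthogonal projection, so $\sigma^2=\nu^2+\tau^2$. We also recall that $\sigma^2(N+1)-\sigma^2(N)$ is bounded [14, proof of Corollary 6].

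**Lemma 1.** For $N\ge3$,

$$\nu^2(N)\ge\frac{pqN}9,\qquad \tau^2(N)\ge\frac{p^2q^2N}6,\qquad \mathbb V[T(N+1)-T(N)]\ge c(N-z_N)-C.\tag{2.9}$$

*Proof.* The interval $[1,N]$ is a disjoint union of nodes of size 2 or 3, so $n_2(N)\ge N/3$. For $i\in J$ we have $\mathrm{Cov}(-Z_J,\xi_i)=pq^{|J|}$. Keeping only the left leaves of the nodes of size 2 gives

$$\mathrm{Cov}\Big(\bar T(N),\sum_{i\le N}\xi_i\Big)=\mathrm{Cov}\Big(T(N),\sum_{i\le N}\xi_i\Big)\ge pqN/3.$$

The first inequality follows by Cauchy–Schwarz.

Read indices cyclically. The variables $\phi_i:=(\xi_i-p)(\xi_{i+1}-p)/(pq)$ are orthonormal, and

$$\beta_i(N):=-\mathbb E[T(N)\phi_i]=p\sum_{J\in\mathcal J_N,\ J\supset\{i,i+1\}}q^{|J|-1}.\tag{2.10}$$

If $\{i,i+1\}$ is a node, every node containing $\{i+1,i+2\}$ contains it properly. In that case

$$\beta_i(N)-\beta_{i+1}(N)\ge pq.\tag{2.11}$$

The corresponding coefficients of $\bar T(N)$ all have one value $\bar\beta$. Bessel's inequality gives $\tau^2(N)\ge\sum_i(\beta_i-\bar\beta)^2\ge n_2(N)p^2q^2/2$.

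Finally, let $\{i,i+1\}$ be a node with $z_N<i<N-1$. By (T2), the sums for $\beta_{i+1}(N+1)$ and $\beta_i(N)$ differ only in the terms whose node contains $z_N$. Hence they differ by $O(q^{i-z_N})$. By (2.11), $\beta_{i+1}(N+1)-\beta_{i+1}(N)\ge pq/2$ once $i-z_N\ge C$. There are at least $(N-z_N)/3-C$ such nodes, and Bessel's inequality applies again. ■

**Remark 2.** The two variances can be computed from the formulas of [14]. Write $\mu(N)=2N-1-\sum_s m_sq^s$, so that $m_s$ counts the members of $\mathcal J_N$ of size $s$. Summing the covariances of overlapping arcs gives

$$\nu^2(N)=\frac1N\sum_{s,t}m_sm_t\gamma(s,t)+o(1),\tag{2.12}$$

where $\gamma$ is symmetric and, for $s\le t$,

$$\gamma(s,t)=(t-s+1)q^t+\frac{2(q^{t+1}-q^{s+t})}p-(s+t-1)q^{s+t}.$$

For instance, if $p=0.1$ and $N=2^n$ is large, then $\sigma^2\approx1.69N$, $\nu^2\approx1.58N$ and $\tau^2\approx0.11N$. In this case the single logarithm in (1.6) dominates only for very large $N$.

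### 2.3 The behavior of $S(N)$ as $N\to\infty$

**Lemma 2.** (a) For $M\le N\le2M$ we have $\|S(N)-S(M)\|\le C\sqrt{N-M}$. Almost surely, for all large $M$ and all such $N$,

$$|S(N)-S(M)|\le C\sqrt{(N-M)\ln M},\qquad |S(M)|\le C\sqrt{M\ln\ln M}.$$

(b) Almost surely, $\limsup_N\pm S(N)/\big(\nu(N)\sqrt{2\ln\ln N}\big)=1$.

*Proof.* (a) The $X_{s,i}$ with $i$ in one residue class modulo $s$ are independent. Hence $\|U_s(M+n)-U_s(M)\|\le C\sqrt{sn}$. Hoeffding's maximal inequality, applied to each class, gives

$$\mathbb P\Big\{\max_{r\le n}|U_s(M+r)-U_s(M)|>x\sqrt{sn}\Big\}\le2se^{-cx^2}\tag{2.13}$$

(for $s>n$ this is trivial). By the Borel–Cantelli lemma, almost surely for all large $M$ and all $s,N_1,N_2\le2M$,

$$|U_s(N_2)-U_s(N_1)|\le C\sqrt{s|N_2-N_1|\ln M},\qquad |U_s(M)|\le C\sqrt{sM(\ln\ln M+\ln s)}.\tag{2.14}$$

By (2.1) and (2.2), with $\delta=(N-M)/N$,

$$\sum_s\rho_s(N)\sqrt{s\ln s}\le C,\qquad \sum_s|\rho_s(N)-\rho_s(M)|\sqrt s\le C\sum_{r\ge1}2^{r/2}\min(\delta,2^{-r})\le C\sqrt\delta.$$

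The claims now follow from (2.7) and the identity

$$S(N)-S(M)=\sum_s\rho_s(N)[U_s(N)-U_s(M)]+\sum_s[\rho_s(N)-\rho_s(M)]U_s(M).$$

(b) Fix $K$. By (2.1) and (2.14), the terms of $S(N)$ with $s>K$ have a sum of norm at most $C\sqrt{N/K}$, which is eventually at most $CK^{-1/3}\sqrt{N\ln\ln N}$ in absolute value. The other terms form a scalar product $\rho(N)\cdot U(N)$ in $\mathbb R^{K-1}$.

By Proposition A2, $U(N)=\Gamma^{1/2}B(N)+o(\sqrt N)$, where $B$ is a standard Brownian motion and $\Gamma=\lim_N\mathrm{Cov}(U(N))/N$. By (2.8),

$$\nu(N)/\sqrt N=|\Gamma^{1/2}\rho(N)|+O(K^{-1/2})+o(1).$$

Since $\nu(N)\ge c\sqrt N$, the law of the iterated logarithm for $|B|$ shows that the upper limit is at most $1+CK^{-1/3}$.

Along $N=2^n\ge K$ the vector $\rho(N)$ is constant. The law of the iterated logarithm for a one-dimensional Brownian motion holds along the powers of 2 with the same constant. So the upper limit is at least $1-CK^{-1/3}$. Let $K\to\infty$. ■

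## 3 The covariance of $R(N)$ and $R(N')$

We need two deterministic facts about the weights $b_{N,s}$. The first says that the nodes of a given size are evenly spread.

**Lemma 3.** For all $N$, $s$ and every interval $I$,

$$\Big|\sum_{x\in I}b_{N,s}(x)\Big|\le CL(|I|).\tag{3.1}$$

*Proof.* By (T3), it suffices to bound the sum by 2 when $I$ is a node, say of size $m$ and depth $j$. If $m<s$, then both $\sum_Ia_{N,s}$ and $m\rho_s(N)$ lie in $[0,1]$. If $m\ge s$, then $\sum_Ia_{N,s}=n_s(m)=2^{-j}n_s(2^jm)$. As $|2^jm-N|<2^j$, both this number and $m\rho_s(N)$ are within 1 of $2^{-j}n_s(N)$. ■

The second fact excludes hidden periods. It requires a condition on $N$, since the weights are periodic when $N=2^n$. Read the binary digits of $N$ from the left, and group those in places $\ell+1,\dots,4\ell$ into $\ell$ consecutive triples. Call $N$ **$\ell$-good** if it has at least $4\ell$ digits and at least $\ell/10$ of these triples equal $010$. Since $1/8>1/10$, all but a proportion $e^{-c\ell}$ of the integers with $k\ge4\ell$ digits are $\ell$-good.

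We write $e(\theta):=\exp(2\pi\sqrt{-1}\,\theta)$, and $\langle\theta\rangle$ for the distance from $\theta$ to $\mathbb Z$.

**Lemma 4.** If $N$ is $\ell$-good, $s\le\ell$, $\theta\notin\mathbb Z$ and $I\subset[1,N]$ is an interval, then

$$\Big|\sum_{x\in I}b_{N,s}(x)e(x\theta)\Big|\le2|I|\exp\big(-\ell\langle\theta\rangle^2/90\big)+2^{4\ell+1}+\frac1{\langle\theta\rangle}.\tag{3.2}$$

*Proof.* Let $F_n:=\sum_xa_{n,s}(x)e(x\theta)$ and $F_n^*:=\max(|F_n|,|F_{n+1}|)$. Suppose $n\ge s$ and $0\le v\le7$. The trees $\mathcal T_{8n+v}$ and $\mathcal T_{8n+v+1}$ each have eight nodes of depth 3, of size $n$ or $n+1$, and these contain all nodes of size $s$. Hence $F^*_{8n+v}\le8F_n^*$.

If $v=2$, the first five of the eight nodes have sizes $n,n,n,n+1,n$ in both trees. So there are copies of $\mathcal T_n$ at offsets $0,n,2n,4n+1$, and

$$F^*_{8n+2}\le\big(|1+e(n\theta)|+|1+e((2n+1)\theta)|+4\big)F_n^*.$$

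Because $\theta=(2n+1)\theta-2n\theta$, one of $\langle n\theta\rangle$ and $\langle(2n+1)\theta\rangle$ is at least $\langle\theta\rangle/3$. The inequality $|1+e(t)|\le2-8\langle t\rangle^2$ then gives

$$F^*_{8n+2}\le8\big(1-\langle\theta\rangle^2/9\big)F^*_n.$$

Start with the integer $n$ formed by the first $\ell$ digits of $N$, for which $n\ge s$ and $F^*_n\le2^\ell$. Append the $\ell$ triples one at a time. The final $n$ satisfies $F^*_n\le2^{4\ell}\exp(-\ell\langle\theta\rangle^2/90)$. By (T1), $[1,N]$ is partitioned into nodes of size $n$ or $n+1$, and these sizes lie in $[2^{4\ell-1},2^{4\ell}]$.

The nodes contained in $I$ give the first term of (3.2), and the at most two incomplete nodes give the second. The constant $\rho_s(N)$ contributes a geometric sum, which gives the third. ■

**Theorem 1.** If $N$ is $\ell$-good and $N'=N+h$, where $2^{10\ell}\le h\le2^{-20\ell}N$, then

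$$|\mathrm{Cov}(R(N),R(N'))|\le CN\ell^{-4/3}.\tag{3.3}$$

*Proof.* The quantity $c_{s,t}(d):=\mathrm{Cov}(X_{s,x},X_{t,x+d})$ does not depend on $x$ and is $O(\lambda^{s+t})$. We have

$$\mathrm{Cov}(R(N),R(N'))=\sum_{s,t}\ \sum_{-t<d<s}c_{s,t}(d)\sum_xb_{N,s}(x)\,b_{N',t}(x+d).\tag{3.4}$$

The inner sum is at most $N$ in absolute value. So we may assume that $\ell$ is large, and it suffices to prove

$$\Big|\sum_xb_{N,s}(x)\,b_{N',t}(x+d)\Big|\le CN\ell^{-4/3}\qquad\text{for } s,t,|d|\le\ell.\tag{3.5}$$

*(i) Comparison with periodic sequences.* Put $m:=2^{5\ell}$. Choose $j$ with $2^j\le h<2^{j+1}$, and let $n:=\lfloor N/2^j\rfloor$. Then $m^4\le n\le2N/m^2$, and $n$ is $\ell$-good. Let $A$ and $A'$ be the $n$-periodic sequences that agree on $[1,n]$ with $b_{n,s}$ and $b_{n,t}$.

The nodes of depth $j$ in both $\mathcal T_N$ and $\mathcal T_{N'}$ have sizes in $[n,n+3]$. By (T2), each of their subtrees is $\mathcal T_n$ with at most three inserted positions. Let $u(x)$ and $u'(x)$ count the inserted positions in $[1,x]$ for the two trees.

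By (2.2), $\rho_s(N)=\rho_s(n)+O(1/n)$. Hence $b_{N,s}(x)=A(x-u(x))+O(1/n)$, unless $[x,x+s]$ contains an inserted position. The same holds for $N'$, and there are $O(\ell2^j)$ exceptional $x$. With $v(x):=u'(x+d)-d$, the sum in (3.5) is therefore

$$\sum_{\ell<x\le N}A(x-u(x))\,A'(x-v(x))+O(N/m).\tag{3.6}$$

By (T1) and (T3), any $r$ consecutive nodes of depth $j$ in $\mathcal T_N$ have total size $rN/2^j+O(L(r))$. They thus contain $r(N/2^j-n)+O(L(r))$ inserted positions. An incomplete node contains at most three. So, with $\alpha:=1-2^jn/N=O(1/n)$,

$$u(y)-u(x)=\alpha(y-x)+O\big(L(|y-x|/n)\big).\tag{3.7}$$

The same holds for $v$ with $\alpha':=1-2^jn/N'$. The relative drift per period is

$$\omega:=n(\alpha'-\alpha)=\frac h{2^j}\cdot\frac{2^jn}N\cdot\frac{2^jn}{N'}\in[1/2,2].$$

*(ii) Averaging over $m$ periods.* Cut the range in (3.6) into stretches of length $mn$, discarding $O(N/m)$ terms. In one stretch write $x=y+kn$, where $0\le k<m$ and $y$ runs over the first $n$ integers of the stretch. Cut the range of $y$ into intervals $J$ of length $m^2$.

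The functions $u$ and $v$ jump $O(m)$ times in the stretch. Hence, for all but $O(m)$ intervals $J$, the values $u_k:=u(y+kn)$ and $v_k:=v(y+kn)$ are independent of $y\in J$ for every $k$. We discard the other intervals and any incomplete one. This removes $O(m^4)=O(n)$ of the $mn$ terms of the stretch.

For a remaining $J$, put $d_k:=v_k-u_k$. By periodicity and $u_k-u_0=O(m)$, the contribution of $J$ is

$$\sum_{k<m}\sum_{y\in J-u_k}A(y)A'(y-d_k)=\sum_{k<m}\sum_{y\in J-u_0}A(y)A'(y-d_k)+O(m^2).$$

These errors also add up to $O(N/m)$. Cutting $J-u_0$ into intervals $I$ of length $m$, we are left to prove

$$\Big|\sum_{k<m}\sum_{y\in I}A(y)A'(y-d_k)\Big|\le Cm^2\ell^{-4/3}.\tag{3.8}$$

*(iii) The distribution of the shifts.* By (3.7),

$$d_{k'}-d_k=\omega(k'-k)+O(L(|k'-k|)).\tag{3.9}$$

Let $g(z):=\#\{k:d_k=z\}$, and let $D$ be the smallest interval containing all the $d_k$. Then $|D|=O(m)$.

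Let $E\subset D$ be an interval. Consecutive $d_k$ differ by $O(1)$, so there are $k_1,k_2$ with $d_{k_1}=\min E+O(1)$ and $d_{k_2}=\max E+O(1)$. By (3.9), $k_2-k_1=|E|/\omega+O(L(|E|))$. Again by (3.9), the conditions $d_k\in E$ and $k_1\le k\le k_2$ agree for all but $O(1)$ values of $k$. Hence $\sum_Eg=|E|/\omega+O(L(|E|))$.

Together with Lemma 3, this shows that

$$f_1:=A\mathbf 1_I,\qquad f_2:=A'\mathbf 1_{I-D},\qquad f_3:=g-\omega^{-1}\mathbf 1_D$$

satisfy the assumptions of Lemma A1 of the Appendix. The sum in (3.8) equals

$$\sum_{y,z}f_1(y)f_2(y-z)f_3(z)+\omega^{-1}\sum_{y\in I}A(y)\sum_{z\in D}A'(y-z).$$

The last term is $O(m\ln m)$ by Lemma 3. To the first we apply Lemma A1 with $r=\lfloor\ell^{0.45}\rfloor$. Since $I$ meets at most two periods of $A$, Lemma 4 for $n$ bounds the Fourier transform of $f_1$. We obtain the bound

$$Cm^2\Big[\ell^{-1.35}(\ln\ell)^3+\exp(-\ell^{0.1}/360)+2^{-\ell}\Big]\le Cm^2\ell^{-4/3},$$

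which proves (3.8). ■

## 4 The behavior of the sequence $T(N)$ as $N\to\infty$

We first replace $R(N)$ by a sum of independent terms. For integers $N$ with $k$ binary digits, cut the positive integers into consecutive blocks of length $2^{\lfloor k/4\rfloor}$. Let $R^\circ(N)$ consist of those terms of $R(N)$ for which $s\le k^2$ and $[i,i+s-1]$ lies in one block. Different blocks make independent centered contributions, each bounded by $Ck^22^{k/4}$.

**Lemma 5.** We have $R(N)-R^\circ(N)=O(N^{2/5})$, both in $L_2$ and almost surely.

*Proof.* By (2.5), the terms with $s>k^2$ have total norm $O(N\lambda^{k^2})$, which is summable over $N$. Group the other omitted terms according to the block boundary they cross. For large $k$ this gives $O(N^{3/4})$ independent centered variables, each $O(k^4)$. Their sum has norm $O(N^{3/8}k^4)$. By Hoeffding's inequality, its absolute value exceeds $N^{2/5}$ with probability at most $2\exp(-cN^{1/20}/k^8)$, which is also summable. ■

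Proposition A1 now has the following consequence.

**(G)** Take at most $2^k$ variables of the form $R^\circ(N)$ or $R^\circ(N+1)-R^\circ(N)$, with all arguments having $k$ digits and all variances at least $c2^k$. Normalize them to variance 1. Then the probability of any box differs by $O(2^{-k/13})$ from its value for the centered Gaussian vector with the same covariances.

### 4.1 The envelope

By a **cell** we mean the set of $k$-digit integers whose first $\lfloor k^{2/5}\rfloor$ digits are prescribed.

**Proposition 1.** (a) Almost surely, $|R(N)|\le\tau(N)\sqrt{2\ln N}+o(\sqrt N)$.

(b) Fix $c_0,\epsilon>0$ and a sign. Almost surely, all but finitely many of the cells on which $\tau^2(N)\ge c_0N$ contain an $N$ with

$$\pm R(N)\ge\tau(N)\big(\sqrt{2\ln N}-\epsilon\big).$$

*Proof.* By (2.8) and Lemma 5, $\|R^\circ(N)\|=\tau(N)+O(N^{2/5})$. This is $O(\sqrt N)$ by (3.4) with $N'=N$.

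(a) Bernstein's inequality gives

$$\mathbb P\big\{|R^\circ(N)|>\|R^\circ(N)\|\sqrt{2x}+Ck^22^{k/4}x\big\}\le2e^{-x}.$$

Take $x=\ln N+2\ln\ln N$, so that $\sqrt{2x}=\sqrt{2\ln N}+o(1)$, and apply the Borel–Cantelli lemma.

(b) Put $\ell:=\lfloor k^{2/5}\rfloor$. Let $\mathcal N$ consist of those members of the cell whose $\ell$ triples all equal $010$, whose digits in places $4\ell+1,\dots,21\ell$ vanish, and whose last $10\ell$ digits vanish. Then $|\mathcal N|=2^{k-31\ell}$, and Theorem 1 applies to any two members. So the variables $\pm R^\circ(N)/\|R^\circ(N)\|$, $N\in\mathcal N$, have correlations at most $\delta:=Ck^{-8/15}$.

Let $a:=\sqrt{2\ln|\mathcal N|}$. Then $a=\sqrt{2\ln N}+o(1)$ on the cell, and $\delta a\to0$. Let $G_0,G_1,\dots$ be independent standard normal variables. By (G) and Proposition A3, the probability that all our variables are at most $a-3\epsilon$ is at most

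$$\mathbb P\Big\{\sqrt\delta\,G_0+\sqrt{1-\delta}\max_{1\le i\le|\mathcal N|}G_i\le a-3\epsilon\Big\}+O(2^{-k/13}).$$

For large $k$, this event forces $\sqrt\delta\,G_0<-\epsilon$ or $\max_iG_i<a-\epsilon$. Also $|\mathcal N|\,(1-\Phi(a-\epsilon))\ge k$ for large $k$. The probability is therefore at most

$$\exp(-c\epsilon^2k^{8/15})+e^{-k}+O(2^{-k/13}).$$

There are at most $2^\ell$ cells for each $k$, and $2/5<8/15$. So these bounds are summable over all cells. The Borel–Cantelli lemma and Lemma 5 give the claim with $4\epsilon$ in place of $\epsilon$. ■

**Theorem 2.** Fix $p\in(0,1)$ and let $W(M):=[M,\,M+M/(\ln M)^3]$. Almost surely, as $M\to\infty$,

$$\begin{aligned}\max_{N\in W(M)}[T(N)-\mu(N)]&=\bar T(M)-\mu(M)+\tau(M)\sqrt{2\ln M}+o(\sqrt M),\\ \min_{N\in W(M)}[T(N)-\mu(N)]&=\bar T(M)-\mu(M)-\tau(M)\sqrt{2\ln M}+o(\sqrt M).\end{aligned}\tag{4.1}$$

*Proof.* Let $N\in W(M)$. Lemma 2(a) and (2.8) give

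$$S(N)=\bar T(M)-\mu(M)+o(\sqrt M),\qquad \nu(N)-\nu(M)=O\big(\sqrt M(\ln M)^{-3/2}\big).$$

Since $\tau^2=\sigma^2-\nu^2$ and $\sigma^2$ has bounded increments,

$$\tau^2(N)-\tau^2(M)=O\big(M(\ln M)^{-3/2}\big).\tag{4.2}$$

By Lemma 1, it follows that $\tau(N)\sqrt{2\ln N}=\tau(M)\sqrt{2\ln M}+o(\sqrt M)$, uniformly on $W(M)$.

The cells near $M$ are intervals of length $O\big(M\exp(-c(\ln M)^{2/5})\big)$, so $W(M)$ contains a cell for all large $M$. Now (4.1) follows from (2.6), Lemma 1 and the two parts of Proposition 1. ■

Thus the graph of $T(N)$ lies, up to $o(\sqrt N)$, in a band of half-width $\tau(N)\sqrt{2\ln N}$ around the random curve $\bar T(N)$. It reaches both edges in every late window $W(M)$.

**Corollary 1.** For every fixed $p\in(0,1)$, formulas (1.5) and (1.6) hold almost surely. In particular,

$$\limsup_N\frac{\pm[T(N)-\mu(N)]}{\sqrt{2N\ln N}}=\limsup_N\frac{\tau(N)}{\sqrt N}\ge\frac{pq}{\sqrt6}\qquad\text{a.s.}\tag{4.3}$$

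*Proof.* The upper bound in (1.6) follows from Proposition 1(a) and Lemma 2(b). For the lower bound, Lemma 2(b) provides arbitrarily large $M$ with $\pm S(M)\ge(1-\epsilon)\nu(M)\sqrt{2\ln\ln M}$. Take the $N\in W(M)$ that attains the corresponding extremum in (4.1), and use the estimates for $\nu$ and $\tau$ from the last proof. Formulas (1.5) and (4.3) follow from Theorem 2, Lemma 1 and the bound on $S(M)$ in Lemma 2(a). ■

### 4.2 The effect of one more specimen

For a random walk, recovering the normal law from a single path requires logarithmic averaging (Brosamler [1]). For the rapid part of $T(N)$, ordinary averaging suffices.

**Theorem 3.** Fix $p\in(0,1)$. Almost surely:

(a) For every real $x$,

$$\lim_M\frac1M\,\#\big\{N\le M:\ T(N)-\bar T(N)\le x\,\tau(N)\big\}=\Phi(x).\tag{4.4}$$

(b) Each of the sets $\{N:T(N+1)<T(N)\}$ and $\{N:T(N+1)>T(N)\}$ has natural density $1/2$.

*Proof.* For (a), let $Q(N):=R^\circ(N)$, and let $\mathcal G$ be the set of all positive integers. For (b), fix $j\ge1$, let $Q(N):=R^\circ(N+1)-R^\circ(N)$, and let $\mathcal G$ be the set of integers not divisible by $2^j$. In the second case (T2) gives $N-z_N\ge\lfloor N/2^j\rfloor$ on $\mathcal G$. By Lemmas 1, 2(a) and 5, in both cases $\|Q(N)\|^2\ge cN$ for large $N\in\mathcal G$. Constants may now depend on $j$.

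Fix $x$. Put $\chi_N:=\mathbf 1\{Q(N)\le x\|Q(N)\|\}-\Phi(x)$ for $N\in\mathcal G$, and $\chi_N:=0$ otherwise. Let $\ell:=\lfloor k/40\rfloor$, and group the $k$-digit integers according to their first $21\ell$ digits. Each group is an interval of length $2^{k-21\ell}\ge2^{19\ell}$. All but a proportion $e^{-c\ell}$ of the groups consist of $\ell$-good integers.

Let $N$ and $N'$ lie in such a group, with $|N-N'|>2^{10\ell}$ and neither being its last element. By Theorem 1, $Q(N)$ and $Q(N')$ have correlation $O(k^{-4/3})$. A standard bivariate normal pair with correlation $r$ satisfies $|\mathbb P\{G\le x,G'\le x\}-\Phi(x)^2|\le|r|$. So (G) gives $|\mathbb E[\chi_N\chi_{N'}]|\le Ck^{-4/3}$. The excluded pairs form a proportion $O(2^{-9\ell})$ of the pairs in the group.

Square the mean of $\chi_N$ over each group, and let $Y_k$ be the average of these squares. We have shown that $\mathbb E[Y_k]\le Ck^{-4/3}$. This is summable, so $Y_k\to0$ almost surely. By Cauchy–Schwarz, the sum of $\chi_N$ over any initial segment of the $k$-digit integers has absolute value at most $2^k\sqrt{Y_k}+2^{k-21\ell}=o(2^k)$. Hence $\sum_{N\le M}\chi_N=o(M)$.

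Using all rational $x$, we conclude that the empirical distribution of $Q(N)/\|Q(N)\|$ over $\mathcal G$ converges almost surely to $\Phi$. Part (a) follows by (2.8) and Lemma 5.

For (b), note that $\mu(N+1)-\mu(N)=O(1)$ by (T2) and (2.3). Lemmas 2(a) and 5 then give $T(N+1)-T(N)=Q(N)+o(\sqrt N)$ almost surely. Since $\Phi$ is continuous at 0, each of the two sets has relative density $1/2$ in $\mathcal G$. The complement of $\mathcal G$ has density $2^{-j}$, and we let $j\to\infty$. ■

## 5 The case of mergesort

Top-down mergesort works on the same tree. Let $H(N)$ be the number of comparisons it makes on the first $N$ terms of one sequence of independent uniform keys, where each merge stops comparing when one list is exhausted. Let $\bar H(N)$ be its average over cyclic rotations.

**Theorem 4.** Almost surely, for either sign,

$$\limsup_N\frac{\pm\big(H(N)-\mathbb E[H(N)]\big)}{\sqrt{2N\ln N}}=\kappa:=\limsup_N\frac{\|H(N)-\bar H(N)\|}{\sqrt N},\tag{5.1}$$

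and $1/\sqrt{96}\le\kappa<\infty$.

*Proof.* A node of size $s$ costs $s-\Lambda$ comparisons, where $\Lambda\ge r$ exactly when its $r$ largest keys lie in the same child. Thus $\mathbb P\{\Lambda\ge r\}\le2(2/3)^r$.

Let $H_K(N)$ be the cost of the nodes of size at most $K$, and define $\tau_K$ and $\kappa_K$ accordingly. The centered node costs, set equal to 0 for $s>K$, satisfy (2.5). The proofs of (2.8), Lemma 2(a), Theorem 1, Lemma 5 and Proposition 1 use only (2.5) and the form of $X_{s,i}$ stated just before it. So these results apply to $H_K$.

The variance $V(N)$ of $H_K(N)$ satisfies $V(N)=V(\lfloor N/2\rfloor)+V(\lceil N/2\rceil)$ for $N>K$. It therefore has bounded increments, and (4.2) holds for $\tau_K$. Proposition 1(a) and Lemma 2(a) show that the upper limit in (5.1), taken for $H_K$, is at most $\kappa_K$. If $\kappa_K>0$, choose $M\to\infty$ with $\tau_K(M)/\sqrt M\to\kappa_K$, and apply Proposition 1(b) to a cell in $W(M)$. This proves (5.1) for $H_K$.

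Nodes of size greater than $K$ occur only at depths $j$ with $2^j\le N/K$. At one depth, their centered costs are independent and have uniformly exponential tails. Their sum has norm at most $C2^{j/2}$. By Bernstein's inequality, its absolute value exceeds $C(\sqrt{2^j\ln N}+\ln N)$ with probability at most $N^{-3}$.

Summing over $j$, we find that the centered version of $H-H_K$ has norm at most $C\sqrt{N/K}$ and is almost surely eventually bounded by $C\sqrt{N\ln N/K}$. Here $C$ does not depend on $K$. Since subtracting the rotation average is an orthogonal projection, $|\kappa-\kappa_K|\le C/\sqrt K$. Hence $\kappa<\infty$, and (5.1) follows by letting $K\to\infty$.

It remains to bound $\kappa$ from below. Let $N=2^n\ge4$. For a permutation $\pi$ of the positions, let $\Delta(\pi)$ be the norm of the change in $H(N)$ when the keys are permuted by $\pi$. Then $\Delta(\pi\pi')\le\Delta(\pi)+\Delta(\pi')$, and every rotation has $\Delta\le2\|H-\bar H\|$.

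Exchanging positions $4i+1$ and $4i+2$ for all $i$ does not change $H(N)$. Conjugating this exchange by a rotation gives the permutation $\pi$ that exchanges $4i+2$ and $4i+3$ for all $i$. Hence $\Delta(\pi)\le4\|H-\bar H\|$.

This $\pi$ affects only the costs of the nodes of size 4. Such a node costs 2 if its two smallest keys lie in the same child, and 3 otherwise. The $N/4$ changes are therefore independent and uniform on $\{-1,0,1\}$. So $\Delta(\pi)^2=N/6$, which gives $\|H-\bar H\|^2\ge N/96$. ■

**Open Question.** Along which sequences of $N$ are the deterministic upper limits in (4.3) and (5.1) attained?

## 6 Appendix

The following lemma was used in Theorem 1. Its treatment of low frequencies by short averages is in the spirit of Gallagher's lemma [7]. We write $\hat f(\theta):=\sum_xf(x)e(x\theta)$.

**Lemma A1.** Suppose that each of $f_1,f_2,f_3:\mathbb Z\to\mathbb R$ vanishes outside an interval of length $C_0m$, and that $|\sum_Ef_i|\le C_0L(|E|)$ for every interval $E$. Then, for integers $1\le r\le m$ and a constant $C$ depending only on $C_0$,

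$$\Big|\sum_{y,z}f_1(y)f_2(y-z)f_3(z)\Big|\le Cm^2\Big(\frac{L(r)}r\Big)^3+Cm\sup_{\langle\theta\rangle\ge1/(2r)}|\hat f_1(\theta)|.\tag{6.1}$$

*Proof.* The sum equals $\int_0^1\overline{\hat f_1}\hat f_2\hat f_3\,d\theta$. The $f_i$ are bounded, so Cauchy–Schwarz and Parseval's identity give $\int|\hat f_2\hat f_3|\le Cm$. This bounds the part where $\langle\theta\rangle\ge1/(2r)$.

Let $g_i$ be the convolution of $f_i$ with $r^{-1}\mathbf 1_{[1,r]}$. It is $O(L(r)/r)$ and has $O(m)$ nonzero values. For $\langle\theta\rangle<1/(2r)$ we have $|r^{-1}\sum_{x=1}^re(x\theta)|\ge2/\pi$, so $|\hat f_i|\le(\pi/2)|\hat g_i|$. The remaining part of the integral is thus at most

$$C\|g_1\|_{\ell^1}\|g_2\|_{\ell^2}\|g_3\|_{\ell^2}\le Cm^2(L(r)/r)^3.\qquad■$$

Finally, we state the quoted results in the forms used above.

**Proposition A1** (Chernozhukov, Chetverikov and Kato [4, Proposition 2.1]). Let $V_1,\dots,V_n$ be independent centered vectors in $\mathbb R^d$, with $n\ge4$ and $d\ge3$, whose coordinates are bounded in absolute value by $b$. Suppose that each coordinate of $V=\sum_iV_i$ has variance 1. Let $G$ be centered Gaussian with the covariance of $V$. Then, for every product $P$ of closed, possibly unbounded, real intervals,

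$$|\mathbb P\{V\in P\}-\mathbb P\{G\in P\}|\le C\big(b^2\ln^7(dn)\big)^{1/6},$$

where $C$ is absolute. (Smaller $d$ are covered by repeating a coordinate.)

**Proposition A2** (a special case of Kuelbs and Philipp [10]). Let $U(N)$ be the partial sums of a stationary, bounded, centered, finitely dependent sequence in $\mathbb R^d$. Then $\Gamma=\lim_N\mathrm{Cov}(U(N))/N$ exists. On a suitable probability space, $U(N)=\Gamma^{1/2}B(N)+o(\sqrt N)$ almost surely, where $B$ is a standard Brownian motion.

**Proposition A3** (Slepian [16]). Let $G$ and $G'$ be centered Gaussian vectors with unit variances and $\mathbb E[G_iG_j]\le\mathbb E[G'_iG'_j]$ for all $i,j$. Then $\mathbb P\{\max_iG_i\le x\}\le\mathbb P\{\max_iG'_i\le x\}$ for every $x$.
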